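# Marginal Treatment Effects from a Binary Instrument When the Effect Modifiers Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A binary instrument reveals one average of the marginal treatment effect (MTE) at each covariate value. To recover the MTE itself, researchers prescribe its functional form, impose additive separability, or name covariates that do not modify it. We show that a dimension restriction can replace all three. Suppose that the covariates change the shape of $m$ response functions through $k$ unknown indices in an unknown smooth way, and that the two treatment propensity scores have a joint density given these indices. If $k<m$, the MTE conditional on all covariates is generically identified at both ends of the complier interval. Identification extends to the range of the propensity scores under common support, and to the entire curve and the average treatment effect under analyticity. If $k\ge m$, identification generically fails. A single outcome supplies $m=2$, so separability can be relaxed to a nonparametric interaction with one unknown index. We also give explicit sufficient conditions. They cover a heteroskedastic selection model, and they show that a curved relation between the complier effects on two outcomes can rule out selection on gains. Finally, we construct an estimator that uses neither the indices, their number, nor the functional form, and whose error is linear in the error of the estimated reduced form.

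## 1 Introduction

Two groups can have different local average treatment effects (LATEs; Imbens and Angrist, 1994) because the treatment works differently for them, or because the instrument moves different people within them. To tell these explanations apart, one needs the effect that one group would experience over the other group's range of unobserved resistance to treatment. Extrapolation to the average treatment effect (ATE) requires the same kind of counterfactual. Both are determined by the marginal treatment effect (MTE) of Heckman and Vytlacil (2005), which a binary instrument does not identify on its own.

Huber and Lee (2026) hold the range of resistance fixed by conditioning on the treatment propensity scores under both instrument values. As they point out, the covariates left out of the conditioning set still change across the resulting comparisons. They recover an MTE curve when the researcher can name covariates that move the two scores without modifying the effect. They also observe that this restriction makes effects additive over adjacent intervals of resistance, and they propose additivity as a specification test.

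This paper shows that additivity can also locate the required variation. It is generically enough that such variation exists and that the researcher observes more response functions than there are dimensions of heterogeneity. The variation may run along unknown nonlinear surfaces, so that every single covariate modifies the effect.

As an example, consider a randomized offer of job training, with earnings and employment as outcomes. Suppose that the MTE curves for both outcomes depend on the covariates through one index of job readiness. The researcher knows neither the index nor how it changes the curves. People with equal readiness differ in their take-up rates with and without the offer. The data then consist of many interval averages, with no label indicating which curve produced which average. With one outcome, they can be assembled into curves in infinitely many ways. With two outcomes, we show that there is generically only one way.

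The paper makes three contributions. The first and main one is an order condition. With $m$ response functions and $k$ unknown indices, identification holds generically if $k<m$ and fails generically if $k\ge m$ (Theorems 1 to 3). The indices are arbitrary measurable functions of the covariates. Identification is global, and competing models need not be generic or finite dimensional. The mean outcomes of the treated and the untreated count as two response functions, so the result already applies with one outcome.

The second contribution is a set of explicit conditions that replace genericity (Proposition 1). One covers models with unknown factors and unknown loadings. Another allows the absence of selection on gains to be deduced from the data (Corollary 2).

The third contribution is a stability result. Under regularity conditions, effects for counterfactual complier intervals can be estimated with an error proportional to that of the reduced form (Theorem 4).

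The closest earlier results are those of Huber and Lee (2026) and Brinch, Mogstad and Wiswall (2017). The latter use either a known functional form or additive separability. In our notation, their linear model is a known family with $k=m$, and separability is the case $k=0$. Vytlacil and Yıldız (2007), Feng (2020), Caetano and Escanciano (2021), and Pan et al. (2024) also draw identifying variation from covariates, under separability, rank similarity, or linearity restrictions. Angrist and Fernández-Val (2013) and Wang and Tchetgen Tchetgen (2018) extrapolate under homogeneity in unobservables, Chernozhukov et al. (2024) restrict a copula, and Mogstad, Santos and Torgovitsky (2018) derive bounds. Li, Mao and Song (2026) test for selection on gains without separability, using continuous instrument variation. Carneiro, Hansen and Heckman (2003) use several measurements and a factor structure for individual unobservables, whereas our restriction concerns how conditional means vary with covariates.

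The mathematical argument is related to matrix completion, where a $k$-dimensional subspace can be determined by its projections on sets of $k+1$ coordinates (Pimentel-Alarcón, Nowak and Boston, 2014). See Ongie et al. (2018) for algebraic varieties and Singer and Cucuringu (2010) for the link to rigidity theory. Our unknown object is a nonparametric family of curves, of which only increments are observed. We take the method of polynomial perturbations from Sauer, Yorke and Casdagli (1991). We combine it with a pigeonhole argument of the type in Erdős and Rado (1950) and the counting argument of Kővári, Sós and Turán (1954).

Section 2 introduces the model and Section 3 states the order condition. Section 4 treats explicit families and Section 5 turns to extrapolation. Sections 6 and 7 cover estimation, and Section 8 concludes. Proofs are in the appendices.

## 2 IV setting and notation

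We observe a vector of outcomes $Y$, a binary treatment $D$, a binary instrument $Z$, and covariates $X\in\mathcal X$. The components of $Y$ may be different outcomes or transformations of one outcome. We use the threshold form of the LATE model (Vytlacil, 2002).

**Assumption 1 (IV model).** *$Y=Y(D)$ and $D=I\{V\le\pi_Z(X)\}$, where $V$ is uniform on $(0,1)$ given $X$ and $Z\perp(Y(0),Y(1),V)\mid X$. Moreover, $E|Y(d)|<\infty$, $0<\Pr(Z=1\mid X)<1$, and $0<\pi_0(X)<\pi_1(X)<1$.*

Write $Q=Q(X)=(\pi_0(X),\pi_1(X))$, and define

$$
\kappa_1(x,v)=E[Y(1)\mid X=x,V\le v],\qquad \kappa_0(x,v)=E[Y(0)\mid X=x,V>v].
$$

If the treatment probability were $v$, the mean outcome would be

$$
S(x,v)=v\kappa_1(x,v)+(1-v)\kappa_0(x,v).
$$

The MTE is $\Delta(x,v)=\partial_vS(x,v)$. Its average over an interval is

$$
\bar\Delta(x;p,q)=E[Y(1)-Y(0)\mid X=x,\ p<V\le q]=\frac{S(x,q)-S(x,p)}{q-p}.
\tag{2.1}
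$$

The conditional LATE is $\mathrm{CLATE}(x)=\bar\Delta(x;Q(x))$.

We work with a *response curve* $C_x:(0,1)\to\mathbb R^m$, chosen in one of two ways.

- In the **gains specification**, $C_x=S(x,\cdot)$ and $m=\dim Y$.
- In the **selection specification**, $C_x=(\kappa_0(x,\cdot),\kappa_1(x,\cdot))$ and $m=2\dim Y$.

In both cases, $C_x(v)$ and $C_x'(v)$ determine $\Delta(x,v)$. The data reveal $C_x$ at the two points $\pi_0(x)$ and $\pi_1(x)$, because

$$
S(x,\pi_z(x))=E[Y\mid Z=z,X=x],\qquad \kappa_d(x,\pi_z(x))=E[Y\mid D=d,Z=z,X=x].
$$

For any function $f$, write $[f](p,q)=f(q)-f(p)$. The increment $\delta(x)=[C_x](Q(x))$ is therefore identified. We call $r(x)=(Q(x),\delta(x))$ the *reduced form*.

The *shape* of $C_x$ is the function $C_x-C_x(1/2)$. Our assumptions concern shapes and leave levels unrestricted. In the gains specification, the shape carries the same information as the MTE curve. In the selection specification, it is unaffected by adding arbitrary functions of $X$ to $Y(0)$ and $Y(1)$.

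**Assumption 2 (Smoothness).** *$C_x(v)$ is jointly measurable and continuously differentiable in $v$.*

**Assumption 3 (Variation in the propensity scores).** *Conditional on the shape of $C_X$, the pair $Q$ has a Lebesgue density.*

Assumption 3 holds if the shape depends on $X$ through some function $h(X)$ and $Q$ has a density given $h(X)$. For example, it suffices that $X$ has a density and that $x\mapsto(h(x),Q(x))$ is continuously differentiable with full row rank almost everywhere. The researcher need not know $h$, and $Q$ may be strongly dependent on it.

Variation along a single curve would not suffice. If $\pi_1=\pi_0+1/4$, adding any function of period $1/4$ to all response curves leaves $\delta$ unchanged.

Some results use the following strengthening.

**Assumption 4 (Common support).** *There is a connected open set $\mathcal Q\subset\{0<p<q<1\}$ with $\Pr(Q\in\mathcal Q)=1$ on which the conditional density in Assumption 3 is positive almost everywhere.*

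We write $\mathcal V$ for the union of the two coordinate projections of $\mathcal Q$.

## 3 Identification

A *family of dimension $k$* is a continuously differentiable map $M:\mathbb R^k\times(0,1)\to\mathbb R^m$. Its members are the curves $M_\theta=M(\theta,\cdot)$. Given a measurable $h:\mathcal X\to\mathbb R^k$, we say that $(h,M)$ *fits the reduced form* if

$$
\delta(X)=M(h(X),\pi_1(X))-M(h(X),\pi_0(X))\quad\text{almost surely.}
\tag{3.1}
$$

Whether a pair fits depends only on the distribution of observables. A fit exists, in particular, when

$$
C_x(v)=a(x)+M(h(x),v)
\tag{3.2}
$$

for some unknown $a$, $h$ and $M$.

We say that two curves *match at $(p,q)$* if their increments over $(p,q)$ are equal. They *overlap* if their difference is constant on some set of positive Lebesgue measure. Pairs $(p,q)$ range over $0<p<q<1$.

**Definition.** A family $M$ is *rigid* if both of the following hold.

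- **(R1)** Any two members that overlap differ by a constant on $(0,1)$.
- **(R2)** For every locally Lipschitz curve $c:(0,1)\to\mathbb R^m$ and almost every $(p,q)$, each member that matches $c$ at $(p,q)$ overlaps $c$.

Condition (R2) rules out building a new curve from increments of continually changing members. Our first result says that any rigid fit recovers the true response curves.

**Theorem 1 (Identification).** *Let Assumptions 1 to 3 hold, and let $(h,M)$ be any pair that fits the reduced form with $M$ rigid. The following statements hold almost surely.*

*(i) $C_X'(\pi_z(X))=\partial_vM(h(X),\pi_z(X))$ for $z=0,1$. Hence $\Delta(X,\pi_0(X))$ and $\Delta(X,\pi_1(X))$ are identified.*

*(ii) If the curves $C_x$ and $M_\theta$ are real analytic, then for every $v\in(0,1)$,*

$$
C_X(v)=C_X(\pi_0(X))+M(h(X),v)-M(h(X),\pi_0(X)).
\tag{3.3}
$$

*(iii) Under Assumption 4, and without analyticity, (3.3) holds for every $v\in\mathcal V$.*

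The theorem does not assume (3.2). Once the observed distribution admits a rigid fit, all structures that generate it and satisfy the maintained assumptions agree on the stated objects, whatever the dimension of their heterogeneity.

It remains to determine when families are rigid. Let $\mathcal P_\ell$ be the space of polynomial maps $\mathbb R^{k+1}\to\mathbb R^m$ of degree at most $\ell$, with Lebesgue measure on the coefficients.

**Theorem 2 (Sufficiency of the order condition).** *Let $1\le k<m$ and $\ell\ge8(k+2)^2$.*

*(i) For every family $M$ of dimension $k$, the family $M+P$ is rigid for almost every $P\in\mathcal P_\ell$.*

*(ii) For every continuously differentiable $g:\mathbb R^k\to\mathbb R^m$, the family $v\{g(\theta)+P(\theta)\}$ is rigid for almost every polynomial $P:\mathbb R^k\to\mathbb R^m$ of degree at most $\ell$.*

Part (i) is genericity in the sense of prevalence (Hunt, Sauer and Yorke, 1992). The exceptional set does not depend on $h$, the first stage, or the covariate distribution. Part (ii) gives the same conclusion within the families of straight lines, which in the gains specification describe flat MTE curves.

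The perturbations correspond to changes in the causal model. Suppose that (3.2) holds with bounded $h$, and that $Q$ has a density given $h(X)$. In the gains specification, adding $\partial_vP(h(X),V)$ to $Y(1)$ replaces $M$ by $M+P$. In the selection specification, with $P=(P_0,P_1)$, one adds $\partial_v\{vP_1\}$ to $Y(1)$ and $-\partial_v\{(1-v)P_0\}$ to $Y(0)$. Assumptions 1 to 3 are preserved, and Theorem 1 applies to almost every such model.

To see where the order condition comes from, take an $N\times N$ grid of pairs $(p_i,q_j)$. The increments $e_{ij}$ of any single curve satisfy

$$
e_{ij}-e_{i1}-e_{1j}+e_{11}=0,\qquad i,j=2,\dots,N.
\tag{3.4}
$$

This is a rectangular version of the interval additivity of Huber and Lee (2026, Proposition 3). It imposes $m(N-1)^2$ equations. Assigning a different member to each cell provides only $kN^2$ free parameters, which is too few for large $N$ when $k<m$. The proof must also deal with assignments that repeat members, for which the equations are dependent.

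The order condition cannot be weakened.

**Theorem 3 (Necessity of the order condition).** *Let Assumption 1 hold.*

*(i) Let $k\ge m$ and $\ell\ge2$, and let $M$ be any family of dimension $k$. Almost every $P\in\mathcal P_\ell$ has the following property: if $(h,M+P)$ fits the reduced form and $(h(X),Q)$ has a density, then $r(X)$ has a density on $\mathbb R^{m+2}$.*

*(ii) Suppose that $r(X)$ has a density. For every $t\in\mathbb R^m$, there are analytic response curves that satisfy Assumptions 2 and 3, reproduce both observed values $C_x(\pi_z(x))$, and have derivative*

$$
\frac{\delta(x)}{\pi_1(x)-\pi_0(x)}-t\{\pi_1(x)-\pi_0(x)\}
$$

*at $\pi_0(x)$. In the gains specification with unrestricted outcome range, the curves for $t=0$ have flat MTEs and are compatible with the entire distribution of $(Y,D,Z,X)$.*

A known family, such as $M(\theta,v)=v\theta$, can accommodate $k=m$. Given Assumption 3, not knowing the family therefore costs exactly one dimension.

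The count has to be applied with care. An additional outcome helps only if it does not bring a new index with it. Redundant outcomes, such as copies of one another, do not help.

## 4 Relation to separable and factor models

A family with a single member is always rigid, by observation (A.1) in Appendix A. In the gains specification, this case $k=0$, applied conditionally on named covariates, is the setting of Huber and Lee (2026, Theorem 2). In the selection specification, it is additive separability.

With a scalar outcome, the selection specification has $m=2$. Theorems 1 and 2 then cover generic models of the form

$$
E[Y(d)\mid X=x,V=v]=\alpha_d(x)+f_d(h(x),v),\qquad d=0,1,
\tag{4.1}
$$

where $h$ is scalar and all five functions are unknown. No covariate is excluded from the treatment effect. By Theorem 3, the two conditional means generically do not suffice for two indices.

A generic result does not settle whether a particular model is identified, so we now give explicit conditions. Call a matrix-valued function $F$ with $k$ columns *nondegenerate on a set $A$* if no nonzero polynomial of degree at most $2k$ in its entries vanishes at $F(v)$ for all $v\in A$.

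**Proposition 1 (Explicit rigid families).**

*(i) Let $M(\theta,v)=\mu(v)+F(v)\theta$, where $F(v)$ is $m\times k$ and $1\le k<m$. If some submatrix of $k+1$ rows of $F$ is nondegenerate on every set of positive measure, then $M$ is rigid.*

*(ii) Let $g:\mathbb R\to\mathbb R^2$ be twice continuously differentiable with $\det(g',g'')\ne0$ everywhere. Then $M(\theta,v)=vg(\theta)$ is rigid.*

For $k=1$ and $m=2$, the condition in (i) says that $F$ spends no positive amount of time on any conic. Conics play a similar role for bipartite frameworks (Bolker and Roth, 1980). Some such condition is needed. If $F(v)=(v,v^2)$, take a piecewise linear curve equal to $(0,-v)$ on one interval and to $(1,v)$ on a later one. Its increment between the intervals is $[F](p,q)/(q-p)$, so it matches members that it does not overlap.

**Example (heteroskedastic selection).** Let $Y(d)=\alpha_d(X)+\sigma(X)U_d$. Suppose that $(U_0,U_1,\Phi^{-1}(V))$ is centered normal and independent of $(X,Z)$, with $\rho_d=\operatorname{cov}(U_d,\Phi^{-1}(V))\ne0$. Separability fails unless $\sigma$ is constant. The selection specification satisfies (3.2) with $h=\sigma$ and $M(\theta,v)=F(v)\theta$, where

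$$
F(v)=\left(\frac{\rho_0\phi(t)}{1-\Phi(t)},\ -\frac{\rho_1\phi(t)}{\Phi(t)}\right)^{\!\top},\qquad t=\Phi^{-1}(v).
$$

As $t\to\infty$, the first entry grows linearly and the second decays faster than any power. In any nonzero polynomial of these entries, the terms with the lowest power of the second entry eventually dominate. The polynomial is thus a nonzero analytic function of $v$, and its zero set is null. Hence $M$ is rigid.

For a concrete design, let $X$ have a positive density on $\mathbb R^3$, and set

$$
\sigma(X)=e^{\beta^\top X},\qquad \pi_z(X)=\Phi\big(\beta_0^\top X+ze^{\beta_1^\top X}\big),
$$

with $\beta,\beta_0,\beta_1$ linearly independent. Assumption 4 holds with $\mathcal V=(0,1)$. The whole MTE is then identified by a researcher who maintains only Assumptions 1 to 4, and who assumes neither normality nor a location-scale form.

## 5 Extrapolation and testable implications

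The following is immediate from Theorem 1 and (2.1).

**Corollary 1 (Decomposition and extrapolation).** *Under the conditions of Theorem 1(ii) or (iii), both terms in braces in*

$$
\begin{aligned}
\mathrm{CLATE}(x')-\mathrm{CLATE}(x)
={}&\{\bar\Delta(x';Q(x))-\bar\Delta(x;Q(x))\}\\
&+\{\bar\Delta(x';Q(x'))-\bar\Delta(x';Q(x))\}
\end{aligned}
$$

*are identified for almost all $x,x'$. The conditional and unconditional ATEs are identified under (ii). They are identified under (iii) if $\inf\mathcal V=0$ and $\sup\mathcal V=1$.*

The first term changes the covariates at a fixed range of resistance. The second changes that range with every covariate held fixed, so no composition effect remains. Under (ii), the MTE is fully identified, and homogeneity in $V$ and homogeneity in any subset of covariates can each be checked separately. Part (i) alone already delivers the effects at the margin that enter the evaluation of small policy changes (Carneiro, Heckman and Vytlacil, 2010).

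The usual extrapolation by reweighting assumes that there is no selection on gains. Applying Theorem 1 to the fit $M(\theta,v)=vg(\theta)$ gives conditions under which this can instead be concluded.

**Corollary 2 (Deducing the absence of selection on gains).** *Let Assumptions 1 to 3 hold in the gains specification. Suppose that $\mathrm{CLATE}(X)=g(h(X))$ almost surely, where $vg(\theta)$ is rigid. Then, almost surely,*

$$
\Delta(X,\pi_0(X))=\Delta(X,\pi_1(X))=\mathrm{CLATE}(X).
$$

*If the MTE is analytic in $v$, it is constant in $v$, and the ATE equals $E[\mathrm{CLATE}(X)]$.*

By Proposition 1(ii), the corollary applies when the CLATEs for two outcomes lie on a curve with nonzero curvature. By Theorem 2(ii), it also applies when the CLATEs for $m$ outcomes lie on a generic surface of dimension less than $m$.

The dimension restriction has observable content. A fit with $k<m$ confines $r(X)$ to a set of dimension at most $k+2$ in $\mathbb R^{m+2}$. Assumption 3, in contrast, cannot be verified from the data and needs a substantive justification, like an exclusion restriction.

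## 6 Estimation

The estimator searches for a curve that has the estimated increment at $x$ and whose other increments all occur somewhere in the population.

Let $I$ and $J$ be compact intervals of positive length with $\max I<\min J$, contained in a compact interval $\mathcal K\subset(0,1)$. Put $\mathcal X_0=\{x:Q(x)\in I\times J\}$. Suppose that all propensity scores lie in $\mathcal K$ and that all response curves are $L$-Lipschitz there, for a known $L>0$. Let $\mathcal C$ be the set of $L$-Lipschitz curves on $\mathcal K$ that vanish at $\min I$. On $\mathbb R^{2+m}$, use the norm $\|(p,q,e)\|=L|p|+L|q|+|e|$.

**Step 1 (Reduced form).** Obtain an estimate $\hat r=(\hat Q,\hat\delta)$ by any method, with fitted propensity scores in $\mathcal K$. Choose a reference set $\mathcal X_n\subset\mathcal X$, such as the sample covariates or, if it is known, $\mathcal X$ itself.

**Step 2 (Curve completion).** For $x\in\mathcal X_0$, let $\hat c_x$ minimize over $c\in\mathcal C$ the criterion

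$$
T_n(c,x)=\max\Big\{\big|[c](\hat Q(x))-\hat\delta(x)\big|,\ \sup_{(p,q)\in I\times J}\ \inf_{x'\in\mathcal X_n}\big\|(p,q,[c](p,q))-\hat r(x')\big\|\Big\}.
$$

A minimizer exists because $\mathcal C$ is compact and $T_n$ is continuous in the uniform norm.

In the gains specification, $[\hat c_x](p,q)/(q-p)$ estimates $\bar\Delta(x;p,q)$. In the selection specification, one first translates $\hat c_x$ to pass through the estimated mean outcomes at $\hat\pi_0(x)$ and then applies (2.1). The procedure does not use $h$, $M$ or $k$, and Step 2 has no bandwidth.

## 7 Asymptotic theory

The error has two sources, the reduced form and the coverage of the reference set:

$$
a_n=\sup_{x\in\mathcal X}\|\hat r(x)-r(x)\|,\qquad
b_n=\sup_{x\in\mathcal X_0}\ \sup_{(p,q)\in I\times J}\ \inf_{x'\in\mathcal X_n}\big\|(p,q,[C_x](p,q))-r(x')\big\|.
$$

**Assumption 5 (Regularity).** *Equation (3.2) holds for all $x$, with $1\le k<m$ and $h(x)$ in a compact convex set $\Theta$ with nonempty interior. The curves $M_\theta$, $\theta\in\Theta$, are $L$-Lipschitz on $\mathcal K$. In addition:*

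*(i) For some $\lambda>0$, $|[M_\theta-M_{\theta'}](p,q)|\ge\lambda|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$ and $(p,q)\in I\times J$.*

*(ii) $M$ is rigid, and for each $\theta\in\Theta$ the Jacobian $D_\theta M(\theta,\cdot)$ is nondegenerate on $I$ and on $J$.*

Part (i) says that the index could be stably recovered if $M$ were known. It survives small continuously differentiable perturbations. Part (ii) is generic among twice continuously differentiable families, by Theorem 2 and Lemma B.2. Both parts hold for the family in the example of Section 4.

**Theorem 4 (Error bound).** *In the setting of Section 6 and under Assumption 5, there is a constant $K$, depending only on $M,\Theta,I,J,\mathcal K$ and $L$, such that for all $x\in\mathcal X_0$ and $c\in\mathcal C$,*

$$
\max_{I\times J}\big|[c]-[C_x]\big|\le K\{T_n(c,x)+a_n\}.
\tag{7.1}
$$

*In particular,*

$$
\sup_{x\in\mathcal X_0}\ \max_{I\times J}\big|[\hat c_x]-[C_x]\big|\le K(2a_n+b_n).
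$$

The bound is deterministic, so no sample splitting is needed.

Suppose that $(h(X),Q)$ has a density bounded away from zero on $\Theta\times I\times J$. Then $b_n=0$ for $\mathcal X_n=\mathcal X$, and counterfactual increments are estimated at the rate of the reduced form. If $\mathcal X_n$ consists of $n$ independent draws, a union bound over a net of $\Theta\times I\times J$ gives $b_n=O_p\{(\log n/n)^{1/(k+2)}\}$, whatever the dimension of $X$.

The criterion also gives confidence sets whose coverage does not rely on genericity.

**Proposition 2 (Confidence sets).** *In the setting of Section 6, suppose that $\Pr(a_n\le\bar a_n,\ b_n\le\bar b_n)\ge1-\alpha$. With probability at least $1-\alpha$, the sets*

$$
\{c\in\mathcal C:T_n(c,x)\le\bar a_n+\bar b_n\}
$$

*contain $C_x-C_x(\min I)$ for all $x\in\mathcal X_0$. If Assumption 5 also holds, then on the same event every element has increments within $K(2\bar a_n+\bar b_n)$ of the truth on $I\times J$.*

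## 8 Conclusion

A binary instrument can separate heterogeneity in covariates from heterogeneity in resistance to treatment when both the effect modifiers and the functional form are unknown. Given two-dimensional variation in the propensity scores, the generic requirement is that the response functions outnumber the indices. With one outcome, this allows one nonparametric interaction beyond additive separability.

Several practical questions remain open. The constant in Theorem 4 comes from a compactness argument and may be large near a nonrigid family. Step 2 is a nonconvex program, for which we have not given an efficient algorithm. We have also not derived a limiting distribution or studied finite-sample performance.

## References

Angrist, J. D., Fernández-Val, I., 2013. ExtrapoLATE-ing: External validity and overidentification in the LATE framework. In: *Advances in Economics and Econometrics: Tenth World Congress*, Vol. 3, 401–434.

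Bolker, E. D., Roth, B., 1980. When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics* 90, 27–44.

Brinch, C. N., Mogstad, M., Wiswall, M., 2017. Beyond LATE with a discrete instrument. *Journal of Political Economy* 125, 985–1039.

Caetano, C., Escanciano, J. C., 2021. Identifying multiple marginal effects with a single instrument. *Econometric Theory* 37, 464–494.

Carneiro, P., Hansen, K. T., Heckman, J. J., 2003. Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. *International Economic Review* 44, 361–422.

Carneiro, P., Heckman, J. J., Vytlacil, E., 2010. Evaluating marginal policy changes and the average effect of treatment for individuals at the margin. *Econometrica* 78, 377–394.

Chernozhukov, V., Fernández-Val, I., Han, S., Wüthrich, K., 2024. Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

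Erdős, P., Rado, R., 1950. A combinatorial theorem. *Journal of the London Mathematical Society* 25, 249–255.

Feng, J., 2020. Matching points: Supplementing instruments with covariates in triangular models. arXiv:1904.01159.

Heckman, J. J., Vytlacil, E., 2005. Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Huber, M., Lee, Y.-Y., 2026. Informative local average treatment effects using propensity scores. arXiv:2611.25253.

Hunt, B. R., Sauer, T., Yorke, J. A., 1992. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–238.

Imbens, G. W., Angrist, J. D., 1994. Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Kővári, T., Sós, V. T., Turán, P., 1954. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 50–57.

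Li, Y., Mao, M., Song, X., 2026. Testing for essential heterogeneity in the marginal treatment effects model. arXiv:2610.34198.

Mogstad, M., Santos, A., Torgovitsky, A., 2018. Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86, 1589–1619.

Ongie, G., Pimentel-Alarcón, D., Balzano, L., Willett, R., Nowak, R. D., 2018. Tensor methods for nonlinear matrix completion. arXiv:1804.10266.

Pan, Z., Wang, Z., Zhang, J., Zhou, Y., 2024. Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Pimentel-Alarcón, D. L., Nowak, R. D., Boston, N., 2014. Deterministic conditions for subspace identifiability from incomplete sampling. arXiv:1410.0633.

Sauer, T., Yorke, J. A., Casdagli, M., 1991. Embedology. *Journal of Statistical Physics* 65, 579–616.

Singer, A., Cucuringu, M., 2010. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* 31, 1621–1641.

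Vytlacil, E., 2002. Independence, monotonicity, and latent index models: An equivalence result. *Econometrica* 70, 331–341.

Vytlacil, E., Yıldız, N., 2007. Dummy endogenous variables in weakly separable models. *Econometrica* 75, 757–779.

Wang, L., Tchetgen Tchetgen, E., 2018. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B* 80, 531–550.

# Appendices

## A Proofs of the identification results

### A.1 Preliminary lemmas

By Fubini's theorem, for any continuous $f$,

$$
\{(p,q):f(p)=f(q)\text{ and the level set }\{f=f(p)\}\text{ is null}\}\quad\text{is null.}
\tag{A.1}
$$

In particular, a fixed curve that does not overlap $c$ matches $c$ only on a null set of pairs.

Suppose that (R1) holds, and fix a curve $c$. Let $\Gamma$ be the set of translates $\gamma=M_\theta+a$ for which $Z_\gamma=\{v:c(v)=\gamma(v)\}$ has positive measure. By (R1), the sets $Z_\gamma$ for distinct $\gamma$ have null intersections. Hence $\Gamma$ is countable.

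Call a pair *bad* if some member matches $c$ there without overlapping $c$. The parameters of overlapping members form a countable union of closed sets, one for each $\gamma\in\Gamma$. The set of bad pairs is therefore the projection of a Borel set, and so is Lebesgue measurable. Condition (R2) says that it is null.

**Lemma A.1.** *Let $M$ be rigid and $c$ locally Lipschitz. There is a null set $E_c$ with the following properties.*

*(i) If $M_\theta$ matches $c$ at $(p,q)\notin E_c$, then $c-M_\theta$ is constant on a set of positive measure that contains $p$ and $q$ as nonisolated points.*

*(ii) Suppose that $c$ is matched by some member at almost every pair in a connected open set $\mathcal Q$. If $M_\theta$ matches $c$ at a pair in $\mathcal Q\setminus E_c$, then $c-M_\theta$ is constant on the union of the two projections of $\mathcal Q$.*

*Proof.* Let $E_c$ consist of the bad pairs, the sets (A.1) for $f=c-\gamma$ with $\gamma\in\Gamma$, and the pairs with a coordinate that is isolated in some $Z_\gamma$ or belongs to two such sets. This is a countable union of null sets.

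If $M_\theta$ matches $c$ outside $E_c$, it overlaps $c$ and so has a translate in $\Gamma$. The level set of $c-M_\theta$ through $p$ and $q$ then has positive measure, by the choice of $E_c$. It is therefore one of the sets $Z_\gamma$, which proves (i).

For (ii), take an open rectangle $A\times B\subset\mathcal Q$. For almost every pair in it, both coordinates lie in the same unique $Z_\gamma$. By Fubini's theorem, a single $Z_\gamma$ has full measure in $A\cup B$. Being relatively closed, it contains $A\cup B$. Intersecting rectangles give the same $\gamma$, so by connectedness one $Z_\gamma$ contains both projections of $\mathcal Q$. Outside $E_c$, a coordinate belongs to at most one such set. This set is therefore the one found in (i). ∎

**Lemma A.2.** *Let $\Omega\subset\mathbb R^a$ be open. Let $y:\Omega\to\mathbb R^b$ and $G:\Omega\to\mathbb R^{b\times s}$ be continuously differentiable, with $G$ of rank $b$ everywhere. If $a<b$, the set of $\beta\in\mathbb R^s$ such that $G(\omega)\beta=y(\omega)$ for some $\omega$ is null.*

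*Proof.* Cover $\Omega$ by finitely many open sets, on each of which some $b$ columns of $G$ form an invertible matrix. On each set, solve for the corresponding coordinates of $\beta$. The solutions lie in a continuously differentiable image of an open set of dimension $a+s-b<s$, and such an image is null. ∎

**Lemma A.3.** *Let $F$ take values in the $(k+1)\times k$ matrices, $k\ge1$, and be nondegenerate on each of two sets $A$ and $B$. For $u:A\cup B\to\mathbb R^{k+1}$, put $\mathcal D_u(p,q)=\det\big([F](p,q),[u](p,q)\big)$.*

*(i) If $\mathcal D_u=0$ on $A\times B$, then $u=F\eta+u_0$ on $A\cup B$ for constant vectors $\eta$ and $u_0$.*

*(ii) If $F$ is bounded, the functions $u_n$ are uniformly bounded, and $\mathcal D_{u_n}\to0$ uniformly on $A\times B$, then a subsequence of $u_n$ converges uniformly to a function of that form.*

*Proof.* Let $f(v)$ list all minors of $F(v)$, including the empty minor $1$. The determinant of a difference of matrices is a signed sum of products of complementary minors. In each product, exactly one factor involves the last column. Therefore

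$$
\mathcal D_u(p,q)=s(p)^\top f(q)+f(p)^\top t(q),
\tag{A.2}
$$

where $s$ and $t$ list, up to sign and order, the minors of $(F,u)$ that involve the last column. These include the entries of $u$.

Distinct minors are linearly independent polynomials of degree at most $k$. By nondegeneracy, there are points $q_l\in B$ for which the vectors $f(q_l)$ form a basis. In case (i), evaluating (A.2) at these points gives $s(p)=Rf(p)$ for a constant matrix $R$. Hence $u=\varphi(F)$ on $A$, where $\varphi$ is a polynomial map of degree at most $k$. Symmetrically, $u=\psi(F)$ on $B$.

The polynomial $\det(G'-G,\psi(G')-\varphi(G))$ has degree at most $2k$ in each of the matrices $G$ and $G'$, and vanishes on $F(A)\times F(B)$. Applying nondegeneracy to one argument at a time shows that it vanishes identically.

Put $G'=G+\epsilon H$. Dividing by $\epsilon^k$ and letting $\epsilon\to0$ gives $\det(H,\psi(G)-\varphi(G))=0$ for every $H$. Thus $\psi=\varphi$. Dividing instead by $\epsilon^{k+1}$ now gives

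$$
\det\Big(H,\sum_{j=1}^kL_jH_j\Big)=0,
$$

where $H_j$ is column $j$ of $H$ and $L_j$ is the Jacobian of $\varphi$ with respect to column $j$ of $G$.

Rescaling the columns of $H$ separately shows that $\det(H,L_jH_j)=0$ for each $j$. If $H_j$ and $L_jH_j$ were linearly independent, the other $k-1$ columns could be chosen to make this determinant nonzero. So every nonzero vector is an eigenvector of $L_j$, and $L_j$ is a scalar $\eta_j(G)$ times the identity.

It follows that $\varphi_i$ depends only on row $i$ of $G$. The same is then true of $\eta_j=\partial\varphi_i/\partial G_{ij}$, for every $i$. Since there are at least two rows, $\eta_j$ is constant. Thus $\varphi(G)=G\eta+u_0$, which proves (i).

In case (ii), evaluation at the same points $q_l$ gives $s_n(p)=R_nf(p)+o(1)$ uniformly on $A$, with $R_n$ bounded. A subsequence of $u_n$ therefore converges uniformly on $A$. By symmetry, a further subsequence converges uniformly on $B$. Part (i) applies to the limit. ∎

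### A.2 Proof of Theorem 1

The shape of $C_X$ is a random element of the Polish space of continuous curves on $(0,1)$. Take a regular conditional distribution of $(h(X),Q)$ given that the shape equals $c$. For almost every $c$, the curve $M_{h(X)}$ matches $c$ at $Q$ with conditional probability one, by (3.1). Assumption 3 gives $Q\notin E_c$ with conditional probability one.

By Lemma A.1(i), $c-M_{h(X)}$ is constant on a set that contains $\pi_0(X)$ and $\pi_1(X)$ as nonisolated points. Its derivative vanishes at both points, which gives (i). An analytic function that is constant on such a set is constant on $(0,1)$, which gives (ii). Under Assumption 4, $c$ is matched at almost every pair in $\mathcal Q$, so Lemma A.1(ii) gives (iii). Integrating over $c$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $N=2k+4$, so that $\ell\ge2N^2$. A polynomial of degree $\ell$ can take arbitrary values at any $2N^2$ distinct points. We begin with part (i) and write $\tilde M=M+P$.

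*Step 1: condition (R1).* Consider $\theta\ne\theta'$ and distinct $v_1,\dots,v_N$. These range over an open set of dimension $2k+N$. Requiring $\tilde M_\theta-\tilde M_{\theta'}$ to take the same value at all $v_i$ imposes $m(N-1)$ affine equations on $P$. They have full rank by interpolation. Since $m\ge2$, we have $m(N-1)>2k+N$. By Lemma A.2, for almost every $P$ no such configuration exists. Thus members with distinct parameters never overlap.

*Step 2: excluded grids.* A *grid* consists of $2N$ distinct points $p_1,\dots,p_N,q_1,\dots,q_N$ and parameters $\theta_{ij}\in\mathbb R^k$. Call it *additive* if

$$
e_{ij}=\tilde M(\theta_{ij},q_j)-\tilde M(\theta_{ij},p_i)
$$

satisfies (3.4). Call it *column-distinct* if $\theta_{1j},\dots,\theta_{Nj}$ are distinct for each $j$, and define *row-distinct* symmetrically.

Column-distinct grids form an open set of dimension $kN^2+2N$. On such a grid, the $N^2$ points $(\theta_{ij},q_j)$ differ from one another and from all points $(\theta_{ij},p_i)$. We can prescribe $P$ freely on the former and set it to zero on the latter. Hence (3.4) is a system of $m(N-1)^2$ affine equations in $P$ with full rank. Moreover,

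$$
m(N-1)^2-kN^2-2N\ \ge\ N(N-2k-4)+k+1\ >\ 0.
$$

By Lemma A.2, for almost every $P$ no column-distinct grid is additive. The same holds for row-distinct grids. Fix $P$ with these two properties and that of Step 1. This choice does not involve any curve $c$.

*Step 3: a set of positive measure contains wide grids.* Fix $c$, and suppose that its bad pairs have positive measure. They then contain a Borel set $E$ of positive measure inside a product $A\times B$ of disjoint intervals. For any integer $s\ge1$,

$$
\int_{A^s}\operatorname{Leb}\{q:(p_i,q)\in E\text{ for all }i\le s\}\,dp_1\cdots dp_s
=\int_B\big(\operatorname{Leb}\{p:(p,q)\in E\}\big)^s\,dq>0.
$$

Taking $s=N^2$, we obtain distinct points $p_1,\dots,p_{N^2}$ and a set $B_0$ of positive measure such that every $(p_i,q)$ with $q\in B_0$ is bad.

For each of these pairs, choose $\theta_i(q)$ whose member matches $c$ there and does not overlap $c$. The choice need not be measurable. Every grid extracted from this array is additive, because its entries $e_{ij}$ are increments of $c$.

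*Step 4: pigeonhole argument.* Each $q\in B_0$ partitions the $N^2$ rows according to equality of the parameters $\theta_i(q)$. There are finitely many partitions, so one of them occurs on a set $B_1$ of positive outer measure.

If this partition had $N$ or more classes, we could take one row from each of $N$ classes and any $N$ columns from $B_1$. This would give an additive column-distinct grid, contrary to Step 2. So there are fewer than $N$ classes, and one class contains at least $N$ rows. Denote the common parameter of these rows by $\theta(q)$.

If $\theta(q)$ took $N$ distinct values on $B_1$, these rows would give an additive row-distinct grid. So it takes finitely many values, and it equals some $\theta_*$ on a set of positive outer measure. For $q$ in this set and a fixed row $i$ of the class,

$$
c(q)-\tilde M(\theta_*,q)=c(p_i)-\tilde M(\theta_*,p_i).
$$

A level set of the continuous function $c-\tilde M_{\theta_*}$ thus has positive measure. This contradicts the choice of members that do not overlap $c$. Hence (R2) holds, and part (i) is proved.

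*Step 5: part (ii).* Put $\tilde g=g+P$. The members are straight lines, so (R1) holds. On a grid whose $N^2$ parameters are all distinct, the values $e_{ij}=(q_j-p_i)\tilde g(\theta_{ij})$ can be prescribed freely by choosing $P$. The count in Step 2 shows that, for almost every $P$, no such grid is additive.

If (R2) failed for such a $P$, Step 3 would supply rows $p_1,\dots,p_N$ and a set $B_0$ as above. For $q\in B_0$, put

$$
w_i(q)=\frac{c(q)-c(p_i)}{q-p_i}=\tilde g(\theta_i(q)).
$$

Each $w_i$ takes any given value only on a null subset of $B_0$, since otherwise the chosen member would overlap $c$. If $w_i(q)=w_{i'}(q)$ with $i\ne i'$, the common value is the slope of $c$ between $p_i$ and $p_{i'}$. This also happens only on a null set. We can therefore choose $q_1,\dots,q_N$ successively so that all $N^2$ slopes are distinct. The resulting grid is additive and has distinct parameters, a contradiction. ∎

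### A.4 Proof of Theorem 3

(i) For fixed $\theta$ and $p<q$, the map $P\mapsto D_\theta P(\theta,q)-D_\theta P(\theta,p)$ is onto the $m\times k$ matrices, as the choice $P=vG\theta$ shows. Matrices of rank less than $m$ form a null set. By Fubini's theorem, for almost every $P$ the map

$$
(\theta,p,q)\mapsto\big(p,q,[(M+P)_\theta](p,q)\big)
$$

is a submersion almost everywhere. A submersion is locally a coordinate projection, so preimages of null sets under this map are null. Hence $r(X)$ has a density.

(ii) Set $C_x^t(v)=a_t(x)+b_t(x)v+tv^2$, where

$$
b_t(x)=\frac{\delta(x)}{\pi_1(x)-\pi_0(x)}-t\{\pi_0(x)+\pi_1(x)\},
$$

and choose $a_t(x)$ to reproduce the observed value at $\pi_0(x)$. The observed value at $\pi_1(x)$ is then also reproduced, and the derivative at $\pi_0(x)$ is as stated. The vector $(Q,b_t(X))$ is a diffeomorphic image of $r(X)$ and so has a density. The shape is a one-to-one function of $b_t(X)$, so Assumption 3 holds.

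For the last claim, note that $b_0=\mathrm{CLATE}$ in the gains specification. Keep $X$, $Z$ and the compliance type. Given $X$ and the type, redraw $V$ independently and uniformly on that type's interval. Keep both potential outcomes of compliers. Redefine $Y(0)=Y(1)-b_0(X)$ for always takers and $Y(1)=Y(0)+b_0(X)$ for never takers. The observed variables are unchanged, the conditional IV restrictions continue to hold, and the MTE equals $b_0(X)$. ∎

### A.5 Proof of Proposition 1

(i) Let $\bar F$ denote the nondegenerate submatrix. If members with $\theta\ne\theta'$ overlapped, $\bar F(v)(\theta-\theta')$ would be constant on a set of positive measure. This is a polynomial relation of degree one, so (R1) holds.

Fix $c$, and let $u$ consist of the corresponding $k+1$ rows of $c-\mu$. A match at $(p,q)$ implies $\mathcal D_u(p,q)=0$, with the determinant formed from $\bar F$. By (A.2), $\mathcal D_u(p,q)=y(p)^\top w(q)$ for continuous vector functions $y$ and $w$.

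Partition $(0,1)$, up to a null set, into countably many sets $A_i$ of positive measure such that $y$ has the same span on every positive-measure subset of $A_i$. Such a partition exists: every set of positive measure contains a positive-measure subset of minimal span dimension, and we take a maximal disjoint collection of such subsets. Construct sets $B_j$ in the same way for $w$.

Suppose that $\mathcal D_u$ vanishes on a positive-measure subset of $A_i\times B_j$. For a positive-measure set of $q\in B_j$, the vector $w(q)$ is then orthogonal to $y$ on a positive-measure subset of $A_i$, and hence on all of $A_i$. These vectors span the same space as $w(B_j)$. So $\mathcal D_u=0$ on all of $A_i\times B_j$, and Lemma A.3(i) gives $[u]=[\bar F]\eta_{ij}$ there.

For fixed $p$, a $k\times k$ minor of $[\bar F](p,q)$ is a nonzero polynomial of degree $k$ in $\bar F(q)$. Thus $[\bar F]$ has rank $k$ almost everywhere. Outside a null set of pairs, every matching parameter is therefore one of the countably many $\eta_{ij}$. By (A.1), those whose members do not overlap $c$ match only on a null set. This proves (R2).

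(ii) Condition (R1) holds because the members are straight lines. Cover $\mathbb R$ by countably many compact intervals on which $g$ is injective. It suffices to consider matches with $\theta$ in one such interval $T$.

Put $w(p,q)=[c](p,q)/(q-p)$ and $E=\{(p,q):w(p,q)\in g(T)\}$. For almost every $(p,q)\in E$, the curve $c$ is differentiable at $q$, and $q$ is not isolated in the section of $E$ at $p$. At such a pair, write $w(p,q)=g(\theta)$ with $\theta\in T$. Taking difference quotients within the section shows that $\partial_qw=\{c'(q)-g(\theta)\}/(q-p)$ is a multiple of $g'(\theta)$. Hence

$$
\xi_q(\theta):=\det\big(g'(\theta),\,c'(q)-g(\theta)\big)=0.
$$

At any zero of $\xi_q$, we have $c'(q)-g(\theta)=s\,g'(\theta)$ for some scalar $s$, and $\xi_q'(\theta)=s\det(g''(\theta),g'(\theta))$. The zero is isolated unless $s=0$, which happens for at most one $\theta\in T$. So $\xi_q$ has countably many zeros in $T$.

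For fixed $q$, each corresponding member that does not overlap $c$ matches at $(p,q)$ only for a null set of $p$. Fubini's theorem now gives (R2). ∎

## B Proofs for Section 7

The key step is that a curve whose increments are each close to those of some member must be uniformly close to a single member. For $c\in\mathcal C$, define

$$
d(c)=\max_{I\times J}\ \min_{\theta\in\Theta}\big|[c-M_\theta]\big|,\qquad
\bar d(c)=\min_{\theta\in\Theta}\ \max_{I\times J}\big|[c-M_\theta]\big|.
$$

**Lemma B.1.** *Under Assumption 5, there is a constant $K_0$ such that $\bar d(c)\le K_0\,d(c)$ for all $c\in\mathcal C$.*

*Proof.* Otherwise there are $c_n\in\mathcal C$ with $\epsilon_n:=\bar d(c_n)>n\,d(c_n)$. Since $\epsilon_n$ is bounded, $d(c_n)\to0$. Along a subsequence, $c_n$ converges uniformly to some $c$ with $d(c)=0$. Extend $c$ by constants to $(0,1)$. Lemma A.1(ii), applied to the interior of $I\times J$, and continuity give $\bar d(c)=0$. Thus $\epsilon_n\to0$.

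Let $\theta_n$ attain $\bar d(c_n)$, and pass to a subsequence with $\theta_n\to\theta_*$. Put $F=D_\theta M(\theta_*,\cdot)$, $p_0=\min I$, and

$$
u_n=\frac{c_n-M_{\theta_n}+M_{\theta_n}(p_0)}{\epsilon_n}.
$$

Then $u_n(p_0)=0$ and $\max_{I\times J}|[u_n]|=1$, so $|u_n|\le2$ on $I\cup J$.

At each pair $(p,q)$, write a parameter attaining the inner minimum in $d(c_n)$ as $\theta_n+\epsilon_n\eta_n(p,q)$. Assumption 5(i) gives $|\eta_n|\le2/\lambda$. Since $D_\theta M$ is uniformly continuous on compact sets and $d(c_n)=o(\epsilon_n)$,

$$
[u_n]=[F]\eta_n+o(1)\quad\text{uniformly on }I\times J.
\tag{B.1}
$$

For every choice of $k+1$ rows, the determinant in Lemma A.3 therefore tends to zero uniformly. Apply Lemma A.3(ii) to the rows $\{1,\dots,k,j\}$, for $j=k+1,\dots,m$. The resulting vectors $\eta$ coincide, because the entries of the first row of $F$ satisfy no affine relation on $I$. Along a subsequence, it follows that $[u_n]\to[F]\eta$ uniformly.

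Assumption 5(i) gives $|[F](p,q)\zeta|\ge\lambda|\zeta|$ for all $\zeta$. If $\theta_*$ is on the boundary of $\Theta$, this follows by continuity from the interior. By (B.1), $\eta_n\to\eta$ uniformly.

Now fix $q_0\in J$, and set $\theta_n'=\theta_n+\epsilon_n\eta_n(p_0,q_0)\in\Theta$. Uniformly on $I\times J$,

$$
[c_n-M_{\theta_n'}]=\epsilon_n\big\{[u_n]-[F]\eta_n(p_0,q_0)+o(1)\big\}=o(\epsilon_n).
$$

This contradicts $\bar d(c_n)=\epsilon_n>0$. ∎

**Proof of Theorem 4 and Proposition 2.** Fix $x\in\mathcal X_0$ and $c\in\mathcal C$, and put $\tau=T_n(c,x)+a_n$. For any $x'$, the Lipschitz bound gives

$$
\big|[c-M_{h(x')}](p,q)\big|\le\big\|(p,q,[c](p,q))-r(x')\big\|.
$$

Taking the infimum over $x'\in\mathcal X_n$ shows that $d(c)\le\tau$. By Lemma B.1, some $\theta\in\Theta$ satisfies $\max_{I\times J}|[c-M_\theta]|\le K_0\tau$.

The first term of $T_n$ and the Lipschitz property of $c$ give $|[c-M_{h(x)}](Q(x))|\le\tau$. Since $Q(x)\in I\times J$, Assumption 5(i) implies

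$$
|\theta-h(x)|\le(K_0+1)\tau/\lambda.
$$

As $M$ is Lipschitz in $\theta$ on $\Theta\times\mathcal K$, (7.1) follows.

Finally, $c_x=C_x-C_x(\min I)$ belongs to $\mathcal C$. The first term of $T_n(c_x,x)$ is at most $a_n$ and the second is at most $a_n+b_n$. Hence

$$
T_n(\hat c_x,x)\le T_n(c_x,x)\le a_n+b_n.
$$

This inequality does not use Assumption 5, and it gives the coverage statement. Combining it, or the bound that defines the confidence set, with (7.1) gives the remaining claims. ∎

**Lemma B.2.** *Let $M$ be twice continuously differentiable. For all sufficiently large $\ell$ and almost every $P\in\mathcal P_\ell$, the Jacobian $D_\theta(M+P)(\theta,\cdot)$ is nondegenerate on $I$ and on $J$ for every $\theta$.*

*Proof.* Let $s$ be the number of monomials of degree at most $2k$ in $mk$ variables. Let $W(F_1,\dots,F_s)$ be the determinant of these monomials evaluated at $s$ matrices. It is a nonzero polynomial, because the monomials are linearly independent. Its zero set lies in finitely many smooth hypersurfaces, namely those on which a partial derivative of $W$ of some order vanishes with nonzero gradient.

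Fix $(k+1)s$ distinct points $v_i\in I$, divided into $k+1$ blocks of size $s$. Degeneracy at $\theta$ makes $W$ vanish on every block of the array $\big(D_\theta(M+P)(\theta,v_i)\big)_i\in\mathbb R^b$, where $b=(k+1)smk$. The array then lies in a set covered by countably many smooth charts of dimension $b-k-1$.

For $\ell\ge(k+1)s$, the array can be prescribed freely by choosing $P=G(v)\theta$ with $G$ polynomial. Apply Lemma A.2 with $\omega$ consisting of $\theta$ and the chart coordinates, so that $a=b-1$. This shows that degeneracy on $I$ occurs only for a null set of $P$. The same argument applies to $J$. ∎
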